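# One Non-Stubborn Agent Makes the Cooperative Process of Learning a Task Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative learning model of De Pasquale and Valcher in the case they left open, in which stubborn and non-stubborn agents work together. Expertise always converges monotonically, and if all agents are of the same kind its limit can be computed in polynomial time. We show that one non-stubborn agent removes this predictability. First, for a certain fixed team with exactly one such agent, no algorithm can decide from the rational initial expertise levels whether a designated member will ever learn anything, whether learning stops in finite time, or whether the non-stubborn agent converges to level 1/2. Second, for teams of arbitrary size with one non-stubborn agent and rational data written in binary, computing that agent's final expertise within a small absolute constant is NP-hard. On the positive side, an algorithm approximates the limit to any accuracy for every team with rational data.

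## I. Introduction

What a team learns depends on what its members know and on what they believe about each other. This is the premise of the theory of Transactive Memory Systems [1]. Dynamical models of the mutual appraisals have been developed in [2], [3], [4]. One purpose of such models is to predict the outcome of a collaboration from the composition of the team.

De Pasquale and Valcher [5] proposed a model in which expertise evolves together with the appraisals. They proved that if no agent is stubborn, meaning that everybody revises its appraisals, then all members reach the level of the best one. If all agents are stubborn, they bounded the limit in terms of the communication classes of the appraisal graph. They left the mixed case open.

In this work we show that the mixed case admits no effective exact solution. Without modifying the model, we prove the following.

- A fixed team with one non-stubborn agent simulates a universal counter machine. Basic questions about its limit are therefore undecidable (Theorem 6).
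- When the team is part of the input, with rational data in binary, approximating the limit within an absolute constant is NP-hard, again with one non-stubborn agent (Theorem 10).

The number of non-stubborn agents cannot be lowered (Proposition 1), and the approximation problem is algorithmically solvable (Proposition 2).

Undecidability is known for recurrent neural networks [6], saturated linear systems [7] and signed Hawkes processes [8]. These systems have signed weights and many independent nonlinear units. Among social dynamics, influence systems can simulate Turing machines through state-dependent switching of the graph [9]. Hardness results are also available for majority [10] and weighted-median [11] dynamics. In our teams all weights are nonnegative, the update is continuous, no expertise level ever decreases, and only one row of the appraisal matrix changes. To our knowledge, no undecidability or hardness result was known for this model.

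Several tools come from earlier work. The simulation of a counter machine [12] by a piecewise linear network follows the approach of [6], [7]. Interleaving many signals in one scalar equation with delays is an idea found in [13], [14]. Encoding truth assignments by residues modulo primes goes back to [15], and was applied to linear recurrences in [16]. Our contribution is to realize these mechanisms within a monotone learning process, and to amplify an exponentially small event into a constant change of its limit.

**Notation.** We write $\mathbf e_i$ for the $i$-th canonical vector and $\mathbf 1$ for the all-ones vector. Inequalities between vectors and the map $[x]_+=\max\{x,0\}$ act entrywise. The box $\{\mathbf z:\mathbf v\le\mathbf z\le\mathbf w\}$ is denoted by $[\mathbf v,\mathbf w]$. Inputs of algorithms are rational numbers written in binary. Auxiliary symbols are defined separately in Sections III and IV.

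## II. The Cooperative Learning Model

There are $N$ agents. Agent $i$ has expertise $y_i(t)$ and assigns appraisal $m_{ij}(t)$ to agent $j$. The model of [5] is

$$M(t+1)=(I-\Lambda)M(t)+\Lambda\frac{\mathbf 1\mathbf y^\top(t)}{\|\mathbf y(t)\|_1},\tag{1}$$

$$\mathbf y(t+1)=\mathbf y(t)+L\,[M(t)\mathbf y(t)-\mathbf y(t)]_+ .\tag{2}$$

Here $\Lambda$ and $L$ are diagonal, with entries $\lambda_i\in[0,1]$ and $\ell_i\in(0,1]$. Agent $i$ is *stubborn* if $\lambda_i=0$. Such an agent keeps its appraisals but may still learn. A *team* is a triple $(M(0),\Lambda,L)$.

**Assumption 1** [*Initial conditions*]. $M(0)$ is row stochastic and $\mathbf y(0)\in(0,1]^N$.

By [5, Proposition 1 and Lemma 2], $M(t)$ stays row stochastic, while $\mathbf y(t)$ is nondecreasing and bounded by $\alpha\mathbf 1$, where $\alpha=\max_i y_i(0)$. Hence $\mathbf y(t)$ has a limit $\bar{\mathbf y}$. By (1), the rows of the non-stubborn agents converge to $\bar{\mathbf y}^\top/\|\bar{\mathbf y}\|_1$. So $M(t)$ has a limit $\bar M$, and (2) gives $\bar M\bar{\mathbf y}\le\bar{\mathbf y}$.

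We first record that the two cases considered in [5] are computationally easy.

**Proposition 1.** Under Assumption 1, if no agent is stubborn or all agents are stubborn, then $\bar{\mathbf y}$ can be computed exactly in polynomial time.

*Proof.* In the first case $\bar{\mathbf y}=\alpha\mathbf 1$ by [5]. In the second, every $\mathbf Y\ge\mathbf y(0)$ with $M(0)\mathbf Y\le\mathbf Y$ bounds the trajectory, by induction on $t$. Since $\bar{\mathbf y}$ is such a vector, it is the least one, and it is found by linear programming. It is the least superharmonic majorant familiar from optimal stopping. $\square$

For a general team, the limit can still be approximated.

**Proposition 2.** There is an algorithm that, given $\varepsilon>0$ and any team and initial condition satisfying Assumption 1, computes every entry of $\bar{\mathbf y}$ within $\varepsilon$.

*Proof.* Call $\mathbf Y\in[\mathbf y(t),\mathbf y(t)+\varepsilon\mathbf 1]$ a *certificate at time $t$* if $M(t)\mathbf Y\le\mathbf Y$ and

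$$\mathbf z^\top\mathbf Y\le Y_i\|\mathbf z\|_1\quad\text{for all }\mathbf z\in[\mathbf y(t),\mathbf Y]\text{ and all non-stubborn }i.$$

Given a certificate, induction on (1)–(2) shows that $\mathbf y(s)\le\mathbf Y$ and $M(s)\mathbf Y\le\mathbf Y$ for all $s\ge t$. Then $\mathbf y(t)$ is the required approximation. The existence of a certificate at a given time is decidable by Tarski's theorem [17]. It thus suffices to show that one exists for all large $t$.

If $\bar{\mathbf y}$ is a multiple of $\mathbf 1$, take $\mathbf Y=\bar{\mathbf y}$. Otherwise some $\bar y_j$ exceeds $c=\bar{\mathbf y}^\top\bar{\mathbf y}/\|\bar{\mathbf y}\|_1$. Put $\kappa=\varepsilon/2$ and $Y_j=\bar y_j+\kappa\min\{\bar y_j,c\}$. This is an increasing concave function of $\bar y_j$, so Jensen's inequality gives the stubborn rows of $M(t)\mathbf Y\le\mathbf Y$.

For $\mathbf z\in[\bar{\mathbf y},\mathbf Y]$, considering the cases $\bar y_j\le c$ and $\bar y_j>c$ gives

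$$z_j\big(Y_j-(1+\kappa)c\big)\le(1+\kappa)\bar y_j(\bar y_j-c),$$

with strict inequality in the second case. The right-hand sides sum to zero. A non-stubborn agent $i$ has $\bar y_i\ge c$, and therefore

$$\mathbf z^\top\mathbf Y/\|\mathbf z\|_1<(1+\kappa)c\le Y_i .$$

By compactness this persists on $[\mathbf y(t),\mathbf Y]$ for large $t$. Taking $\mathbf z=\bar{\mathbf y}$ also gives the non-stubborn rows of $M(t)\mathbf Y\le\mathbf Y$ for large $t$. $\square$

The lower bounds use only the following teams.

**Assumption 2** [*One agent is not stubborn*]. $L=I$, $\lambda_1=1$, $\lambda_i=0$ for $i\ge2$, and $m_{11}(0)=1$.

The model is invariant under positive scaling of $\mathbf y$. We therefore allow expertise above 1 in the constructions and rescale at the end. Under Assumption 2 we have $y_1(1)=y_1(0)$ and, for $t\ge2$,

$$y_1(t)=\max\Big\{y_1(t-1),\,1+\frac{Q(t)}{\|\mathbf y(t-2)\|_1}\Big\},\qquad Q(t)=\sum_j y_j(t-2)\big(y_j(t-1)-1\big).\tag{3}$$

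In (3) and in the equations derived from it, we call the second argument of the maximum or minimum the *target*. If $y_j(t)=r-e_j(t)$, then agent $j$ contributes to $Q(t)$ the amount

$$r(r-1)-r\,e_j(t-1)+(1-r)e_j(t-2)+e_j(t-1)e_j(t-2).\tag{4}$$

For $r<1/2$, a small improvement of agent $j$ ultimately lowers $Q$, because it draws more of agent 1's attention to a weak teammate. This effect lets us perform subtractions.

A stubborn agent obeys the linear equation $y_i(t+1)=\sum_jm_{ij}y_j(t)$ whenever that equation produces a nondecreasing sequence. This will be the case for all our stubborn agents except the *pupils*, who start at level 1 and put all their weight on agent 1. An *anchor* is a stubborn agent with $m_{ii}=1$, whose level is thus constant. Anchors can cancel any rational constant in $Q$.

**Lemma 3.** Every rational number is a finite sum of numbers $r(r-1)$ with rational $r\in(0,2]$.

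*Proof.* The choices $r=2$ and $r=1/2$ give $2$ and $-1/4$, hence all integer multiples of $1/4$. For a positive integer $k$, the choice $r=1/2+1/k$ gives $k^{-2}-1/4$. Every rational is an integer plus a nonnegative integer multiple of some $k^{-2}$. $\square$

## III. Exact Asymptotic Behavior When One Agent Is Not Stubborn

Let $e(t)=1-y_1(t)$ be the *deficit* of agent 1, and let $u(t)=e(t-1)-e(t)\ge0$ be its *gain*. We first show that stubborn agents can feed back an almost arbitrary signed combination of past gains.

**Proposition 4.** Let $G\ge5$ and $K>\tau_0$ be integers with $2^{\tau_0}\ge8G$. Let $g_1,\dots,g_K$ be integers in $[-G,G]$ with

$$g_1=-1,\qquad g_\tau=-5\quad(2\le\tau<\tau_0).\tag{5}$$

There exist a rational team satisfying Assumption 2 and containing a pupil, and rationals $S\ge G^3$ and $C_0$, with the following property. From any rational history $\frac12\ge e(-K)\ge\dots\ge e(0)\ge0$ one can compute $\mathbf y(0)\in(0,2]^N$, with $y_1(0)=1-e(0)$, such that:

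i) for every $t\ge2$ with $e(t-1)\ge0$,

$$e(t)=\min\Big\{e(t-1),\ \frac1S\sum_{\tau=1}^Kg_\tau u(t-\tau)+\rho(t)\Big\},\qquad|\rho(t)|\le C_0\,e(t-K-2)^2;\tag{6}$$

ii) if $\bar y_1>1$, then $\mathbf y(t)$ is eventually constant.

*Proof.* Say that an agent has *type* $(k,r,\gamma)$ if its expertise is $r-\gamma e(t-k)$ for all $t\ge0$. This also specifies its initial value. Agent 1 has type $(0,1,1)$. Attach to it a line of $K$ *relays*, each putting all its weight on its predecessor. They have types $(k,1,1)$, for $1\le k\le K$.

We can also build an agent of type $(k,r,\gamma)$ whenever $1\le k\le K$, $r\in\{1/3,1\}$ and $0<\gamma\le1/4$. It puts weight $\gamma$ on the agent of type $(k-1,1,1)$, and splits the remaining weight between two anchors of levels $1/9$ and $1$. This is possible because $(r-\gamma)/(1-\gamma)\in[1/9,1]$.

Represent $e(t-1-k)$ by $z^k$. By (4), the linear contribution of type $(k,r,\gamma)$ to $-Q(t)$ is $\gamma z^k$ if $r=1$, and $\frac\gamma3z^k(1-2z)$ if $r=1/3$. The sum $\sum_\tau g_\tau u(t-\tau)$ is represented by $\sum_{k=0}^Kq_kz^k$, where $q_k=g_k-g_{k+1}$ and $g_0=g_{K+1}=0$. By (5), $q_0=1$, $q_1=4$ and $q_k=0$ for $2\le k\le\tau_0-2$.

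Agent 1 and the relays supply $\sum_{k=0}^Kz^k$. What remains is

$$\sum_{k=1}^K(q_k-1)z^k=\sum_{k=1}^{K-1}2^ks_k\,z^k(1-2z)+2^Ks_Kz^K,$$

where

$$s_k=\sum_{j=1}^k(q_j-1)2^{-j}\ge2-1-2G\cdot2^{2-\tau_0}\ge0 .$$

So finitely many agents of the available types supply the remainder exactly. By Lemma 3, add anchors so that the constant terms of $Q$ cancel. Finally add pupils, at least one, until the sum $S$ of the levels $r$ of all agents is at least $G^3$. Pupils have $r=1$ and contribute nothing to $Q$ while $e\ge0$.

Put $e_*=e(t-K-2)$, the largest deficit involved at time $t$. Then

$$-Q(t)=\sum_\tau g_\tau u(t-\tau)+O(e_*^2),\qquad\|\mathbf y(t-2)\|_1=S-O(e_*)\ge S/2 .$$

The sum is $O(e_*)$, so (3) gives i).

For ii), let $\bar y_1=1+\bar x$ with $\bar x>0$. Every agent has limit $r_j+\gamma_j\bar x$, where $\gamma_j=0$ for anchors and $\gamma_j=1$ for pupils. The polynomial

$$P(x)=\sum_j(r_j+\gamma_jx)\big(r_j+\gamma_jx-1-x\big)$$

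is concave, with $P(0)=0$ and $P(-1)=\sum_j(r_j-\gamma_j)^2>0$. Hence $P(\bar x)<0$, which says that the target in (3) converges to a number smaller than $\bar y_1$. So $y_1$ is eventually constant, and then so is every other entry. $\square$

We now choose the coefficients $g_\tau$. Lemma 11 in the Appendix provides integer $d\times d$ matrices $A_n$, depending only on the parity of $n$, such that $\mathbf v(n+1)=[A_n\mathbf v(n)]_+$ simulates a universal counter machine and tolerates geometrically decaying errors. On input $w$ the simulation halts at step $n_w\le\infty$. Halting is signalled by a change of sign of

$$\psi(\mathbf v)=\mathbf 1^\top\mathbf v-4v_d .$$

Let the integer $C\ge1$ bound the absolute values of the entries of $A_0$ and $A_1$. Put $G=12(d+1)C$ and fix $\tau_0$ with $2^{\tau_0}\ge8G$.

Agent 1 will learn only at certain times $t_k$, called *slots*. We take them from Lemma 12 with $m=4d+2$. They are at least $\tau_0$ apart, they satisfy $t_{k+m}=t_k+T$, and $\mathcal D$ denotes the set of their differences. Write

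$$t_{n,i}=t_{(2d+1)n+i}\quad(1\le i\le2d+1),\qquad\bar t_n=t_{n,2d+1}.$$

*Round $n$* is the time interval $(\bar t_{n-1},\bar t_n]$. Any two consecutive rounds have total length $T$. The state of the simulation is the vector $\mathbf V(n)$ with entries $V_i(n)=u(t_{n,2i})$. For $1\le i\le d$, assign to the slots the linear forms

$$\begin{aligned}F(t_{n+1,2i-1})&=2(d+1-i)C\,\mathbf 1^\top\mathbf V(n),\\F(t_{n+1,2i})&=2(d+1-i)C\,\mathbf 1^\top\mathbf V(n)-\mathbf e_i^\top A_n\mathbf V(n),\\F(\bar t_n)&=4(d+1)C\,\psi(\mathbf V(n)).\end{aligned}\tag{7}$$

Put $K=2T$ and define $g_\tau$ for $1\le\tau\le K$ as follows.

- If $\tau<\tau_0$, use (5).
- If $\tau=t_k-t_j\in\mathcal D$, let $g_\tau$ be the coefficient, possibly zero, of $u(t_j)$ in $F(t_k)$.
- Otherwise let $g_\tau=1$.

The second rule is unambiguous by Lemma 12 i), because (7) is $m$-periodic in the slot index and involves only indices with $0<k-j<m$. We have $|g_\tau|\le G$, and $g_\tau\ge0$ for $\tau\ge T$. Fix the team that Proposition 4 associates with these coefficients. It does not depend on $w$.

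**Proposition 5.** From $w$ one can compute an initial condition for this team with the following property. If $n_w=\infty$, then $y_1(t)<1$ for all $t$ and $\bar y_1=1$. If $n_w<\infty$, then $\bar y_1>1$.

*Proof.* Take $\hat{\mathbf v}$, $\epsilon\le1/10$ and $C_w$ from Lemma 11. Let $\sigma_n=\delta S^{-n}$, where the rational $\delta>0$ is chosen in Step 2. Call a time $t$ in round $n$ *regular* if either it is not a slot and $u(t)=0$, or it is a slot and

$$e(t)=\min\{e(t-1),F(t)/S+\rho(t)\},\qquad|\rho(t)|\le\epsilon2^{-n}\sigma_{n+1}.\tag{8}$$

Start from $\mathbf V(0)=\delta\hat{\mathbf v}$ and $e(\bar t_0)=F(\bar t_0)/S$, and generate rounds $1,\dots,6$ by these rules with $\rho=0$. Move the origin of time to $\bar t_6$, and use the values on $[-K,0]$ as the history in Proposition 4. Put

$$E_n=e(\bar t_n),\qquad\nu_n=C\|\mathbf V(n)\|_1/S .$$

*Step 1: regular rounds perform the computation.* Suppose that rounds $1,\dots,n$ are regular, with $n\le n_w$. We claim that the vectors $\mathbf v(j)=\mathbf V(j)/\sigma_j$, $j\le n$, satisfy the hypothesis of Lemma 11, and that $E_n$ equals the target at $\bar t_n$. This holds for $n=0$.

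Assume the claim for some $n<n_w$, and let round $n+1$ be regular. Lemma 11 gives $\nu_n\ge0.9\,\sigma_{n+1}$, so the errors in (8) during rounds $n$ and $n+1$ are at most $\nu_n/9$. It also gives $\frac12\|\mathbf V(n)\|_1\le\psi(\mathbf V(n))\le\|\mathbf V(n)\|_1$. Therefore

$$(2d+1)\nu_n\le E_n\le(4d+5)\nu_n\le G\nu_n/2.\tag{9}$$

Up to the errors, the target at $t_{n+1,2i-1}$ is $2(d+1-i)\nu_n$, and the target at $t_{n+1,2i}$ differs from it by at most $\nu_n$. It follows that

$$u(t_{n+1,2i-1})\ge\nu_n/2\qquad(1\le i\le d),\tag{10}$$

and that $e(t)\ge\nu_n/2$ before the last slot of round $n+1$. This lower bound on $e(t)$ uses regularity only up to time $t$.

By (10), the deficit equals the target at $t_{n+1,2i-1}$. The gain at the next slot is thus the positive part of the difference of the two targets, which gives

$$\big\|\mathbf V(n+1)-[A_n\mathbf V(n)]_+/S\big\|_\infty\le\epsilon2^{-n}\sigma_{n+2}.$$

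Dividing by $\sigma_{n+1}$ extends the hypothesis of Lemma 11 to $\mathbf v(n+1)$. Moreover $\|\mathbf V(n+1)\|_1\le2d\nu_n$, so

$$\nu_{n+1}\le\frac{G}{6S}\,\nu_n.\tag{11}$$

As in (9), the target at $\bar t_{n+1}$ is at most $G\nu_{n+1}/2$. By (11) and $S\ge G^3$, this is at most $\nu_n/(12G)$, which is below the current deficit. Hence $E_{n+1}$ equals this target, and the claim follows. Comparing with (10), we also obtain

$$u(t_{n+1,2i-1})\ge6G\,E_{n+1}\qquad(1\le i\le d).\tag{12}$$

In particular, since $n_w\ge7$, the chosen history is positive and nonincreasing.

*Step 2: all times in rounds $7\le n\le n_w$ are regular.* Time $1$ is not a slot, and $u(1)=0$. Let $t\ge2$ lie in round $n$, and assume that all earlier times are regular. Step 1 gives $e(t-1)>0$, so (6) applies. Since $t-K-2\ge\bar t_{n-6}$, inequality (9) and Lemma 11 give

$$|\rho(t)|\le C_0E_{n-6}^2\le C_0\big(GCC_w(n+1)\,\delta S^{5-n}\big)^2 .$$

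As $(n+1)^2(2/S)^n\le1$, we can compute a $\delta$ for which this is at most $\epsilon2^{-n}\sigma_{n+1}$ for every $n$, and for which $E_0\le1/2$.

If $t$ is a slot, the sum in (6) equals $F(t)$, because all earlier gains occurred at slots. So $t$ is regular.

Suppose that $t$ is not a slot. By Lemma 12 ii), one of $t_{n-3,1},t_{n-3,3},t_{n-3,5}$ precedes $t$ by a lag $\tau\notin\mathcal D$. This lag lies in $(T,2T)$, so $g_\tau=1$. By (12), the corresponding term in (6) is at least $6GE_{n-3}$. Negative coefficients multiply only gains made after $\bar t_{n-3}$, and these gains total at most $E_{n-3}$. Therefore

$$\frac1S\sum_\tau g_\tau u(t-\tau)\ge\frac{5GE_{n-3}}S\ge\frac{2\nu_{n-3}}S\ge2E_{n-1}.$$

The last inequality holds because (9) and (11) give $E_{n-1}\le\frac G2\big(\frac G{6S}\big)^2\nu_{n-3}\le\nu_{n-3}/S$. Since $|\rho(t)|\le\nu_{n-1}/9\le E_{n-1}$, the target is at least $E_{n-1}\ge e(t-1)$. Thus $u(t)=0$, as required.

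*Step 3: the limit.* If $n_w=\infty$, then (9) and (11) show that $E_n>0$ for all $n$ and $E_n\to0$. If $n=n_w$ is finite, Lemma 11 gives $E_n\le(-4(d+1)C+\epsilon)\sigma_{n+1}<0$. $\square$

Propositions 4 and 5 yield our first main result.

**Theorem 6.** There exist a fixed rational team satisfying Assumption 2, and an agent $j$ in it, such that each of the following questions about a rational $\mathbf y(0)\in(0,1]^N$ is undecidable:

i) Does agent $j$ ever learn, that is, is $\bar y_j>y_j(0)$?

ii) Is $\mathbf y(t)$ eventually constant?

iii) Is $\bar y_1=1/2$?

*Proof.* Let $j$ be a pupil, and divide the initial condition of Proposition 5 by 2. If the machine halts, the answers are yes, yes and no. Otherwise they are no, no and yes. $\square$

**Remark 7.** In these instances $\bar{\mathbf y}$ is always rational, and by Proposition 2 it can be approximated to any accuracy. Still, no algorithm outputs it exactly. When the pupils do learn, the time at which they start is not bounded by any computable function of $\mathbf y(0)$. The team can be chosen so that pupils make up a fraction of it arbitrarily close to one.

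## IV. Approximate Asymptotic Behavior When One Agent Is Not Stubborn

In Theorem 6, a long computation changes the limit only slightly. We now show that changes of constant size are also hard to predict, by a reduction from 3-SAT.

The team first runs through all truth assignments, and agent 1 makes an exponentially small gain if one of them satisfies the formula. Agent 1 is then driven up a staircase of increasing levels. Delayed feedback makes its deviation from the staircase alternate in sign and grow geometrically, although its expertise never decreases. The main difficulty is that agent 1 observes everybody, including the agents that time the staircase. Their effect must be cancelled to exponential precision.

Let $\varphi$ be a 3-CNF formula of size $|\varphi|$, and set

$$n=|\varphi|^2,\quad\mu=1.02,\quad a=0.3\mu^2,\quad b=0.7\mu,\quad\delta=\eta\mu^{-n},$$

$$m=n^3,\qquad D=2^{n^2},\qquad p=m/D .$$

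Here $\eta$ is a small positive rational absolute constant, fixed in Proposition 9. Constants in $O(\cdot)$ depend on neither $\eta$ nor $\varphi$. We may assume that $n$ is large. An error is *negligible* if it is $O(\delta/n^2)$.

The staircase and its driving input are defined by $\hat x_{-1}=\hat x_0=f_0=0$ and

$$\hat x_k=10^4\delta(\mu^k-1),\qquad f_k=\hat x_k+b\hat x_{k-1}-a\hat x_{k-2}\qquad(1\le k\le n).$$

Since $b>a$ and the increments of $\hat x_k$ increase, $f_k$ is increasing. Also $f_k=O(\delta\mu^k)$. Let $y_1(0)=1$ and $x(t)=y_1(t)-1$, with $x(t)=0$ for $t<0$. Besides agent 1 and anchors, the team has five parts.

*1) The search agents.* Assign the $i$-th prime to the $i$-th variable, and declare the variable true at time $t$ if that prime divides $t$. Let $\Pi=e^{O(|\varphi|\log|\varphi|)}$ be the product of these primes. Every assignment occurs at some time in $[1,\Pi]$. Let $v(t)$ be the number of clauses violated at time $t$, and put $\theta=1-1/(2\Pi)$.

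For each clause, the indicator $\chi(t)$ of its violation has a period $P$ that is a product of at most three of the primes. Create a ring of agents $j\in\mathbb Z/P\mathbb Z$, in which $j$ puts weight $\theta$ on $j+1$ and weight $1-\theta$ on an anchor of level 1. Initialize it so that

$$y_j(t)=1-\epsilon\,\theta^t\big(1+(1-\theta)\chi(j+t)\big).$$

This is nondecreasing because $\theta(2-\theta)\le1$. Add a duplicate of ring agent $0$. By (4), the linear contribution of all these agents to $Q(t)$ is

$$-\epsilon\,\theta^{t-1}\big(K_0+(1-\theta)v(t-1)\big),$$

where $K_0>0$ is independent of $t$ and polynomially bounded.

Add one more agent, with weight $\theta$ on itself and $1-\theta$ on an anchor of level $1/3$, whose expertise is $1/3-\epsilon'\theta^t$. Its linear contribution is $\epsilon'\theta^{t-1}(2-\theta)/(3\theta)$. With $S$ as in part 5, choose $\epsilon$ and $\epsilon'$ by

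$$\epsilon=\frac{2S\delta}{1-\theta},\qquad\epsilon'\,\frac{2-\theta}{3\theta}=\epsilon K_0+S\delta .$$

The total linear contribution is then $S\beta(t)$, where

$$\beta(t)=\delta\,\theta^{t-1}\big(1-2v(t-1)\big).$$

Let $\xi=\sup_{t\ge2}\beta(t)$. If $\varphi$ is unsatisfiable, then $\xi=0$. Otherwise $\xi\in[\delta/2,\delta]$, and the supremum is attained by time $\Pi+1\le D$. In both cases $\beta(t)$ is negligible for $t\ge D$.

*2) The main timer.* Consider independent trials with success probability $q$, and let $B_t$ count the successes among the first $t$. Let $\mathcal S(k,q)$ be the cone of functions $s(t)=\mathbb E\,\phi(B_t)$ whose *profile* $\phi$ is nonnegative, nonincreasing, and zero from $k$ on.

If $s(0)<1/2$, a *timer* for $s$ is a line of agents $i=0,\dots,k-1$ followed by an anchor of level $1/2$. Agent $i$ starts at $1/2-\phi(i)$, and puts weight $1-q$ on itself and $q$ on its successor. Its expertise is $1/2-e_i(t)$, where $e_i(t)=\mathbb E\,\phi(i+B_t)$ belongs to $\mathcal S(k,q)$. We call agent $0$ the *head*.

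The main timer has $q=p$, $k=10nm$ and profile

$$\phi(i)=\frac{10}a\big(f_n-f_{\min\{n,\lfloor i/(10m)\rfloor\}}\big).$$

Here $\phi(0)=O(\eta)<1/2$. By time $t$ its head has risen by $\frac{10}af(t)$, where

$$f(t)=\sum_{k=1}^n(f_k-f_{k-1})\,\mathbb P(\Theta_{10km}\le t)$$

and $\Theta_j$ is the time of the $j$-th success in trials of probability $p$.

*3) The compensators.* The agents of parts 2 and 3 move by at most $\mathrm{poly}(n)\,p$ per step. Up to a negligible total error, we may therefore evaluate their contributions to $Q(t)$ as $y_j(t)(y_j(t)-1)$. For a timer agent this equals $-1/4+e_i(t)^2$. Apart from constants, the main timer thus contributes $s_0=\sum_ie_i^2$. By Lemma 13, $s_0\in\mathcal S(k_0,p_0)$ with $k_0=20n^4$ and $p_0=2p-p^2$.

Put $H=20n^6$ and $j_*=\lceil2\log_2n\rceil$. For $0\le j<j_*$, given $s_j\in\mathcal S(k_j,p_j)$, add a timer for $2s_j/H$. Add also $H$ agents that start at $1-s_j(0)/H$ and divide their weight equally between its head and an anchor of level $3/2$. Apart from constants, these additions contribute $-s_j+s_{j+1}$, where

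$$s_{j+1}=\frac{s_j^2}H+\sum_ie_i^2\in\mathcal S(2k_j,\,2p_j-p_j^2)$$

and the sum runs over the new timer.

Since $k_j\le H$, we have $s_{j+1}(0)\le5s_j(0)^2/H$. Also $5s_0(0)/H\le1/2$, so $5s_j(0)/H\le2^{-2^j}$. In particular, all the timers are well defined. The contributions telescope to $s_{j_*}(t)\le H2^{-n^2}$, which is negligible.

*4) The delay line.* Attach to agent 1 a line of $17m$ agents starting at level 1, each with weight $1-p$ on itself and $p$ on its predecessor. The $j$-th has expertise $1+\mathbb E\,x(t-\Theta_j)$. Put

$$x_L(t)=\mathbb E\,x(t-\Theta_{3m}),\qquad x_H(t)=\mathbb E\,x(t-\Theta_{17m}).$$

The Chernoff bound gives $\mathbb P(|\Theta_{jm}-jD|\ge D)\le e^{-\Omega(n^2)}$ for $j\le10n$. All skills will be at most 20, and $x$ is nondecreasing. Hence, up to negligible errors,

$$x(t-4D)\le x_L(t)\le x(t-2D),\qquad x(t-18D)\le x_H(t)\le x(t-16D),\tag{13}$$

$$f(t)\le f_k\ \text{ for }t\le(10k+9)D,\qquad f(t)\ge f_k\ \text{ for }t\ge(10k+1)D.\tag{14}$$

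Moreover, $0\le f(t)\le f_n$ for all $t$.

*5) The crowd.* Add anchors of levels $10^{-4}$ and $20$. By Lemma 3, add further anchors to cancel all constant terms in $Q$ introduced so far. Their sum is a fixed rational plus a polynomially bounded integer multiple of $1/4$, so polynomially many anchors suffice. Let $N_0$ be the number of agents at this point, and put $J=n^3N_0$ and $S=532J$. The number $N_0$ does not depend on $\epsilon$ or $\epsilon'$, so the definitions are not circular.

Add $33J$ *strong* agents of initial level $4$ and $40000J$ *weak* agents of initial level $1/100$. Set

$$\gamma_H=\frac{532a}{231}\approx0.719,\qquad\gamma_L=\frac{532b}{39200}=0.00969 .$$

A strong agent puts weight $\gamma_H$ on delay agent $17m$ and weight $\gamma_H/10$ on the head of the main timer. A weak agent puts weight $\gamma_L$ on delay agent $3m$. Each splits its remaining weight between the anchors $10^{-4}$ and $20$, so that its initial weighted average equals its initial level. The required averages of the two anchors are about $15.5$ and $3\cdot10^{-4}$, so this is possible.

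**Proposition 8.** The team and its initial condition can be computed from $\varphi$ in polynomial time, and $\mathbf y(0)\in(0,20]^N$. If $t\ge2$ and $W=x(t-1)+f(t)+\delta\le1$, then

$$x(t)=\max\big\{x(t-1),\ a\,x_H(t)-b\,x_L(t)+f(t)+\beta(t)+O(W^2+W/n^2)\big\}.\tag{15}$$

*Proof.* There are polynomially many agents. Lemma 13 is iterated to depth $O(\log n)$, so all numbers have polynomial length. The initial skills are positive because $\epsilon,\epsilon'\le\mathrm{poly}(n)\,\Pi\delta$ are exponentially small.

Crowd agents move by $O(p)$ per step, so their time lags in (3) cause a negligible error in $Q/S$. Up to these lags, a strong agent has expertise $4+\gamma_H(x_H+f/a)$, and a weak agent has expertise $1/100+\gamma_Lx_L$. Their constant contributions to $Q$ cancel, since $33\cdot12=40000\cdot0.0099$. Their linear contribution is

$$33J\cdot7\gamma_H(x_H+f/a)-40000J\cdot0.98\,\gamma_Lx_L=S(ax_H-bx_L+f).$$

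Their quadratic contribution is $O(SW^2)$.

Agent 1 and the delay line contribute $O(N_0W)$. The search agents contribute $S\beta(t)$, together with quadratic terms of size $\mathrm{poly}(n)\,\Pi^2\delta^2$, which are negligible. Parts 2 and 3 together contribute a negligible amount. Finally, the initial skills of the crowd sum to $S$, so

$$\|\mathbf y(t-2)\|_1=S\big(1+O(n^{-3})+O(W)\big).$$

Substituting in (3) and using $|\beta(t)|\le n\delta\le n^{-2}$ gives (15). $\square$

The next proposition shows that (15) amplifies $\xi$ by a factor of order $\mu^n$.

**Proposition 9.** For a sufficiently small absolute constant $\eta$ and all large $n$, the limit $\bar x$ of $x(t)$ satisfies $|\bar x-\hat x_n|\le\eta/10$ if $\varphi$ is unsatisfiable, and $|\bar x-\hat x_n|\ge\eta/4$ if $\varphi$ is satisfiable.

*Proof.* Put $\delta_k=\delta\mu^k$ and

$$x_k=\hat x_k+\xi\mu^k\zeta_k,\qquad\zeta_k=\frac{10(-1)^k+3(0.3)^k}{13}.$$

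Then $x_{-1}=0$, $x_0=\xi$, and $0.7\le|\zeta_k|\le1$ for $k\ge0$. Since $\zeta_k=0.3\zeta_{k-2}-0.7\zeta_{k-1}$,

$$x_k=f_k+ax_{k-2}-bx_{k-1}\qquad(1\le k\le n).\tag{16}$$

For $k\ge1$ we have $\hat x_k-\hat x_{k-1}\ge196\,\delta_k$, so $x_k$ is increasing. As $b-2a>0.089$ and $2(a+b)<2.1$, we also get

$$f_k+(a-b)x_k=x_k+a(x_k-x_{k-2})-b(x_k-x_{k-1})\le x_k-15\,\delta_k.\tag{17}$$

Suppose that $x(t-1)\le x_k+\delta_k$ and $f(t)\le f_k+\delta_k$. Then $W=O(\delta_k)$, which is at most 1 for small $\eta$. The error in (15), together with all negligible errors, is then at most $\omega_k\delta_k$, where $\omega_k=C_1(\delta_k+n^{-2})$ and $C_1$ is absolute. Put $\varepsilon_k=\omega_0+\dots+\omega_k$ and $\varepsilon_{-1}=0$. Since

$$\varepsilon_n\le C_1\big(51\eta+(n+1)/n^2\big),$$

we can fix $\eta$ so that $\varepsilon_n\le1/10$ for all large $n$.

Let $I_k=[(10k+1)D,(10k+9)D]$ for $k<n$, and $I_n=[(10n+1)D,\infty)$. We prove by induction on $k\ge-1$ that

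$$|x(t)-x_k|\le\varepsilon_k\delta_k\qquad(t\in I_k).\tag{18}$$

Within each step, upper bounds are proved by induction on $t$. This justifies each use of the error bound $\omega_k\delta_k$.

The case $k=-1$ is trivial. For $k=0$ and $t\le9D$, both $x_H$ and $f$ are negligible and $x_L\ge0$. So the target is at most $\xi+\omega_0\delta$. If $\xi>0$, then $\beta(t)=\xi$ at some $t\le D$, when $x_L$ is negligible. This gives the lower bound, which is trivial if $\xi=0$.

Let $k\ge1$, so that $\beta$ is negligible at all the times considered below. The bound $x(t)\le x_k+\varepsilon_k\delta_k$ holds at $t=(10k-1)D$, by the case $k-1$.

- For $(10k-1)D<t\le(10k+5)D$, (13) bounds $x_H(t)$ above by a value of $x$ on $I_{k-2}$, and $x_L(t)$ below by a value on $I_{k-1}$. By (14) and (16), the target is at most
$$x_k+(0.3\varepsilon_{k-2}+0.7\varepsilon_{k-1}+\omega_k)\delta_k\le x_k+\varepsilon_k\delta_k .$$

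- At $t=(10k+1)D$, (13) also bounds $x_H(t)$ below by a value on $I_{k-2}$, and $x_L(t)$ above by a value on $I_{k-1}$. The same computation gives $x(t)\ge x_k-\varepsilon_k\delta_k$. By monotonicity, this holds at all later times.

- For $t\in I_k$ with $t>(10k+5)D$, (13) bounds $x_L(t)$ below by $x((10k+1)D)$, while $x_H(t)\le x(t-1)$. The target is therefore at most
$$f_k+(a-b)x_k+\big((a+b)\varepsilon_k+\omega_k\big)\delta_k,$$
which is less than $x_k$ by (17).

This proves (18). Since $\delta_n=\eta$, it follows that

$$|\bar x-\hat x_n-\xi\mu^n\zeta_n|\le\eta/10 .$$

The quantity $|\xi\mu^n\zeta_n|$ is zero if $\varphi$ is unsatisfiable, and at least $0.35\,\eta$ otherwise. $\square$

Our second main result follows.

**Theorem 10.** There is an absolute constant $\varepsilon_*>0$ for which the following problem is NP-hard: given a team and an initial condition satisfying Assumptions 1 and 2, with rational entries written in binary, compute $\bar y_1$ within $\varepsilon_*$.

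*Proof.* Divide the initial condition above by 20, and take $\varepsilon_*=\eta/400$. An approximation of $\bar y_1$ within $\varepsilon_*$ determines $\bar x$ within $\eta/20$. By Proposition 9, this decides whether $\varphi$ is satisfiable. $\square$

## V. Conclusions

When all agents are stubborn, or none is, the outcome of the cooperative learning model can be found in polynomial time. With one non-stubborn agent it is undecidable in general, and NP-hard to approximate within a constant. So no effective criterion, graph-theoretic or otherwise, can identify the members of an arbitrary mixed team who will learn. Both lower bounds carry over to any extension of the model that includes full information as a special case.

These are worst-case results. Our teams are very large and finely tuned, the constant $\varepsilon_*$ is very small, and Theorem 10 uses exponentially small appraisals. We have not determined the exact complexity of the approximation problem. It also remains open whether the lower bounds persist under restrictions such as reciprocal appraisals among the stubborn agents.

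## Appendix: Technical Lemmas

**Lemma 11.** There exist $d\ge3$, integer $d\times d$ matrices $A_n=A_{n\bmod2}$, and indices $n_w\in\{7,8,\dots\}\cup\{\infty\}$ for $w\in\mathbb N$, such that $\{w:n_w<\infty\}$ is undecidable and the following holds. From $w$ one can compute a nonnegative integer vector $\hat{\mathbf v}$ and rationals $\epsilon\in(0,1/10]$ and $C_w$. If $n\le n_w$ and nonnegative vectors $\mathbf v(0)=\hat{\mathbf v},\mathbf v(1),\dots,\mathbf v(n)$ satisfy

$$\|\mathbf v(j+1)-[A_j\mathbf v(j)]_+\|_\infty\le\epsilon2^{-j}\qquad(j<n),$$

then $0.9\le\|\mathbf v(n)\|_1\le C_w(n+1)$. Moreover, $\psi(\mathbf v(n))\ge\frac12\|\mathbf v(n)\|_1$ if $n<n_w$, and $\psi(\mathbf v(n))\le-1$ if $n=n_w$.

*Proof.* There is a counter machine for which it is undecidable whether it halts when started with $w$ in its first counter [12]. Each non-halting instruction $i$ tests a counter $j(i)$ for zero. According to the outcome, it selects the next instruction and changes the counters by at most one. We may assume that the machine runs for at least four steps and empties its counters before halting. Let $n_w$ be twice its running time.

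Encode a configuration as $\mathbf c=(1,\mathbf s^*,\mathbf x^*)$, where $\mathbf s^*$ is the indicator vector of the current instruction and $\mathbf x^*$ lists the counters. Suppose that $\mathbf v=(h,\mathbf s,\mathbf x)$ satisfies $h>0$ and $\|\mathbf v-h\mathbf c\|_\infty\le h/6$. The function

$$\Gamma(z)=[3z-h]_+-[3z-2h]_+$$

equals $0$ for $z\le h/3$ and $h$ for $z\ge2h/3$. So $\Gamma(s_i)$ is exactly $h$ times the indicator that instruction $i$ is current. Likewise, $\Gamma(s_i-x_{j(i)})$ is $h$ times the indicator that $i$ is current and its counter is zero.

Let the layer $[A_0\,\cdot\,]_+$ copy $h$ and $\mathbf x$, and compute the positive parts that occur in these expressions. Let $A_1$ take the integer combinations that return $h$, $h$ times the next instruction vector, and $\mathbf x$ plus $h$ times the counter changes. Pad with zeros and order the coordinates so that coordinate $d$ is the halting instruction and row $d$ of $A_0$ vanishes.

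Then $\Phi(\mathbf v)=[A_1[A_0\mathbf v]_+]_+$ preserves $h$. If $\mathbf c'$ is the next configuration, it satisfies

$$\|\Phi(\mathbf v)-h\mathbf c'\|_\infty\le\|\mathbf v-h\mathbf c\|_\infty .$$

Let $\hat{\mathbf v}$ encode the initial configuration, and let $\hat{\mathbf v}(n)$ be its error-free trajectory. We have $\mathbf v(2k+2)=\Phi(\mathbf v(2k))+O(\epsilon4^{-k})$. Hence $h_k=v_1(2k)=1+O(\epsilon)$. As long as $\Delta_k=\|\mathbf v(2k)-h_k\hat{\mathbf v}(2k)\|_\infty$ is at most $h_k/6$, we also have

$$\Delta_{k+1}\le\Delta_k+O\big(\epsilon4^{-k}(w+k+2)\big).$$

The implied constants depend only on the machine. For small $\epsilon$, induction gives $\Delta_k=O(\epsilon(w+1))\le h_k/6$ throughout.

The first layer is Lipschitz, and $\|\hat{\mathbf v}(2k+1)\|_1\ge\frac12\|\hat{\mathbf v}(2k)\|_1\ge1$. We can therefore compute $\epsilon$ so that, at both even and odd times,

$$\|\mathbf v(n)-\hat{\mathbf v}(n)\|_1\le\|\hat{\mathbf v}(n)\|_1/10 .$$

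The norm bounds follow, since the counters grow at most linearly. For $n<n_w$ we have $\hat v_d(n)=0$, so $v_d(n)\le\|\mathbf v(n)\|_1/9$, which gives the lower bound on $\psi$. For $n=n_w$ we have $\|\hat{\mathbf v}(n)\|_1=2$ and $\psi(\hat{\mathbf v}(n))=-2$, so $\psi(\mathbf v(n))\le-1.4$. $\square$

**Lemma 12.** Let $m\ge3$ and $\tau_0\ge1$ be integers, and let $T=\tau_010^{m+1}$. For $1\le i\le m$ and $j\in\mathbb Z$, put $t_{i+jm}=\tau_010^i+jT$. Let $\mathcal D=\{t_k-t_l:k,l\in\mathbb Z\}$.

i) If $t_k-t_j=t_{k'}-t_{j'}$ and $k\not\equiv j\pmod m$, then $k-k'=j-j'\in m\mathbb Z$.

ii) If $t-t_j\in\mathcal D$ for three indices $j$ that are distinct modulo $m$, then $t$ is one of the $t_k$.

*Proof.* A sum of at most three numbers from $\{10,\dots,10^m\}$ is less than $10^{m+1}$ and involves no carries. Its residue modulo $10^{m+1}$ therefore determines its terms.

For i), this shows that the multisets $\{k,j'\}$ and $\{k',j\}$ agree modulo $m$. Hence $k\equiv k'$ and $j\equiv j'$. The equality $t_k-t_{k'}=t_j-t_{j'}$ then gives $k-k'=j-j'$.

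For ii), each of the three indices gives a representation $t=t_j+t_k-t_l$. By the first observation, the vector $\mathbf e_j+\mathbf e_k-\mathbf e_l$, with indices taken modulo $m$, depends only on $t$. If it is a canonical vector, then $t$ is one of the $t_k$. Otherwise its $j$-th entry is positive for each of the three indices $j$. This is impossible, because it has at most two positive entries. $\square$

**Lemma 13.** If $s\in\mathcal S(k,q)$, then $s^2\in\mathcal S(2k,2q-q^2)$, and its profile is computable in polynomial time. If the profile of $s$ has a common denominator of $b_1$ bits and $q$ has $b_2$ bits, then the new profile has a common denominator of $2b_1+O(kb_2)$ bits.

*Proof.* Write $s(t)^2=\mathbb E[\phi(B_t)\phi(B'_t)]$, using two independent sequences of trials. The number of times at which at least one of them succeeds is binomial with parameter $2q-q^2$. Given that this number is $i$, the pair $(B_t,B'_t)$ has the law of the position $(X_i,X'_i)$ of a random walk started at the origin. Its steps $(1,0)$, $(0,1)$ and $(1,1)$ have probabilities $\frac{1-q}{2-q}$, $\frac{1-q}{2-q}$ and $\frac q{2-q}$.

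The new profile is thus $i\mapsto\mathbb E[\phi(X_i)\phi(X'_i)]$. It is nonnegative and nonincreasing, and it vanishes for $i\ge2k$. Computing the law of the walk for $2k$ steps gives the remaining claims. $\square$
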